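# Interchange Abstraction from Quantum to Classical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interchange query runs a circuit several times and feeds internal wires from some of the runs into another. Lorenz and Tull have proposed explaining a quantum circuit by a classical model, on the same directed acyclic graph (DAG), which answers all such queries in the same way. We ask on which DAGs such a model always exists, and give a complete answer for DAGs whose roots are the inputs and whose sinks are the outputs. There is only one obstruction: a query in which two outputs share one copy of an input while each also has a copy of its own. If such a query exists, some quantum model is at distance at least $(\sqrt2-1)/4$ from every classical one. If none exists, every quantum model has an exact classical abstraction, and finite ones of arbitrarily small error. A graphical criterion decides between these cases in polynomial time. Finally, we show that exactness can require continuous variables. We give a finite-dimensional circuit with one output which abstracts to a classical causal model, but to none with countably many values.

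## 1 Introduction

A standard way to test an explanation of a neural network is to compute an internal variable on one input, insert it into a run on another input, and compare the result with the prediction of a high-level causal model. If the two agree on all such *interchange queries*, the high-level model is an *interchange abstraction* of the network [GLIP21].

Lorenz and Tull [LT26, §7] extend this notion to quantum circuits. The gates are grouped along a DAG $G$, and the circuit is compared with a classical model of the same DAG. The wires being exchanged are now quantum, but the test only involves classical inputs and outputs. They leave open how demanding the test is. It might be too weak to capture much structure, or so strong that a circuit must give up coherence to pass it [LT26, §8].

**A question about the graph.** Before testing a particular classical model, one should know whether the circuit could fail against *all* of them. We therefore ask for which DAGs every quantum model has a classical interchange abstraction.

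One obstruction is visible at once. A query rewires several copies of the circuit, and the rewired circuit may contain a Bell experiment even when the original does not. One would expect further obstructions, since the classical model must answer all queries with the same mechanisms, without being told which query is being made. In other interventional settings, experiments which are separately classical can indeed be jointly nonclassical [LBW24]. We find that this adds no new graphs here.

> **Every quantum model of a DAG has a classical interchange abstraction exactly when no single query contains a Bell experiment.**

Our results are as follows.

- *A dichotomy*: we prove this statement, with an error bound independent of the graph when a Bell experiment is present (Theorem 9).
- *A graphical criterion*: although there can be exponentially many queries, the condition can be checked on $G$ in polynomial time (Definition 8 and Theorem 9).
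- *Continuous variables*: three queries to a small circuit with one output can force a high-level variable to have an atomless distribution (Theorem 17).
- *Finite variables*: on a class of DAGs containing both worked examples of [LT26], finite variables always suffice (Proposition 18).

**Related work.** Which causal structures separate quantum from classical correlations is a well-studied question for passive observation [Fri12, HLP14]. The last open case with at most six nodes was treated in [KPC25]. Lauand, Bekele and Wolfe [LBW24] add interventions on observed variables, and classify structures with three such variables.

Closest to our setting is the *latent splitting* of Zamora et al. [ZLV+26], where a party replaces its share of a quantum source by an independent copy. They show that this reveals additional nonclassicality in the triangle network. Like latent splittings, interchange queries realise non-fanout inflations [WSF19]. They also act on intermediate vertices, and give each run its own inputs. What we add is a classification for graphs of every size, including a classical simulation whenever the obstruction is absent.

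For classical networks, Sutter et al. [SMHP25] show that unrestricted alignment maps can make abstraction uninformative. Here the vertices are fixed and the high-level mechanisms are free.

Our simulation borrows two ideas: *views* from distributed computing [YK96], and the gluing of distributions along an elimination order due to Vorob'ev [Vor62]. Theorem 17 uses state exclusion [CFS02] in the manner of Pusey, Barrett and Rudolph [PBR12], applied to the signal states of port-based teleportation [IH08]. It contrasts with passive observation of a network with finitely many settings and outcomes, where finite hidden variables always suffice for a classical distribution [RGW18].

### 1.1 Overview

**Views.** In Section 2 we describe a query by recording, for each output, which run supplies the input at the start of each path to it. We call this record the *view* of the output.

**Crossing.** In Section 3 we state the main theorem. A query *crosses* when the copies of inputs in two views overlap and neither set contains the other. We show that crossing yields a Bell experiment.

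**Simulation.** In Section 4 we build the classical model. Each input draws a random name, so that each output can reconstruct its own view. The output then computes the outcomes of all earlier views that could accompany its own, and samples conditionally on them.

**Finiteness.** In Section 5 we ask whether finitely many names can be enough. The two combinatorial proofs are in Appendix A.

## 2 Models and queries

### 2.1 Models of DAGs

A *circuit DAG* $G$ is a finite DAG with vertex set $V$ and no isolated vertices. Its *inputs* are the vertices without parents, and its *outputs* are those without children. Paths are directed and may consist of one vertex. We write $u\le v$, and call $u$ an *ancestor* of $v$, when there is a path from $u$ to $v$. We write $\mathrm{Pa}(v)$ for the parents of $v$, $\mathrm{In}(v)$ for the inputs among its ancestors, and
$$U_v:=\{u\in V: u<v\}.$$

**Definition 1 (Model).** A *model* of $G$ assigns a finite set of values to each input and output, a system to each edge, and a channel $g_v$ to each vertex $v$. The channel acts on the incoming edges of $v$, or on its value if $v$ is an input. It produces the outgoing edges of $v$, or its value if $v$ is an output.

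The model is *quantum* if it uses finite-dimensional quantum systems and quantum channels. It is *classical* if it uses standard Borel spaces and Markov kernels, and *finite classical* if these spaces are finite.

These are the compositional models of a DAG from [LT26, §7]. There $g_v$ is further factored through a wire labelled $v$. Interchange queries only depend on the composite, so we omit the factorisation.

**Remark 2 (Causal models).** A *causal model* is a classical model in which each vertex has a variable which is copied to its outgoing edges, the variable of an input being its value. Suppose every input has exactly one child, which we may think of as its encoder. Then every classical model can be rewritten as a causal model. We absorb the channel of each input into its child, and take the variable at each internal vertex to be the tuple of its outgoing edges. This preserves finiteness and the answers to all the queries below.

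### 2.2 Interchange queries

**Definition 3 (Pattern).** A *pattern* is a map $\ell\colon V\to\{0,1,2,\dots\}$, zero on inputs, such that for each $j\ge1$ there is no path between distinct vertices of $S_j:=\ell^{-1}(j)$. A vertex is *patched* if its label is non-zero. The *trivial* pattern is $\ell=0$.

A pattern specifies an interchange query as in [LT26]. There is a base run $0$ and an independent source run for each $j\ge1$, each with its own input values. Source run $j$ computes the vertices in $S_j$. Their outgoing edges replace the corresponding edges in the base run, and all unused wires are discarded. An output in $S_j$ reports its value from run $j$. Given input values for every run, the answer to the query is the joint distribution of the outputs.

**Definition 4 (Abstraction).** Let $\mathbb L,\mathbb H$ be models of $G$ with the same input and output sets. The *error* $d(\mathbb L,\mathbb H)$ is the largest total variation distance between their answers, over all patterns and input values. We call $\mathbb H$ an *interchange abstraction* of $\mathbb L$ if $d(\mathbb L,\mathbb H)=0$.

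Thus the abstraction maps of [LT26] are identities on inputs and outputs. Some such condition is needed, since otherwise every model abstracts to one with a single outcome.

### 2.3 Terms and views

A *token* is a pair $(I,\lambda)$ of an input $I$ and a real number $\lambda$, its *name*. A *term* at an input $I$ is a token $(I,\lambda)$. A term at any other vertex $v$ is a tuple $v(t_u)_{u\in \mathrm{Pa}(v)}$, whose *component* $t_u$ is a term at $u$. We write $\mathrm{Tok}(t)$ for the set of tokens in $t$. A term counts as a subterm of itself.

Given a term at $v$ and a path ending at $v$, following the path backwards selects a subterm at each of its vertices. If the path starts at an input, we say that it *leads to* the token selected there.

A pattern $\ell$ defines terms $[v]_j$ by
$$[I]_j=(I,j),\qquad [v]_0=v\big([u]_{\ell(u)}\big)_{u\in\mathrm{Pa}(v)},\qquad [v]_j=v\big([u]_j\big)_{u\in\mathrm{Pa}(v)}\quad (j\ge1).$$
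The *view* of an output $A$ under $\ell$ is $[A]_{\ell(A)}$. We call $[v]_j$, or more precisely the pair $(v,j)$, *admissible* if $j=0$ or $S_j\cap U_v=\emptyset$.

**Lemma 5.** *Fix a pattern.*

1. *Let $w$ lie on a path $\pi$ ending at an output $A$. The subterm of the view of $A$ selected at $w$ is $[w]_j$, where $j$ is the label of the last patched vertex on the part of $\pi$ from $w$ to $A$, or $0$ if there is none. It is admissible.*
2. *If $[v]_i$ and $[v]_j$ are admissible and share a token, then $i=j$.*

*Proof.* (1) The formula follows from the recursion. If $j\ge1$ then $w\le z$ for some $z\in S_j$, so no element of $S_j$ lies in $U_w$.

(2) Say $j\ge1$. All tokens of $[v]_j$ have name $j$, which settles the case $i\ge 1$. The term $[v]_0$ contains a token named $j$ only if $S_j$ meets $U_v$, which admissibility excludes. ∎

A *renaming* changes the names of the tokens of each input injectively. A *scene* is a renaming of the family of views of all outputs under one pattern. From now on a *view* means any member of a scene.

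A finite set $\mathcal T$ of terms at outputs is *separated* if any two of its subterms which are at the same vertex and share a token are equal. By Lemma 5, scenes are separated.

Given a model, a separated set $\mathcal T$ and a value for each of its tokens, form a circuit with one box $g_v$ for each distinct subterm at $v$. Wire each box to its components, and discard the remaining edges. No edge is needed twice, because two subterms at $v$ with a common component are equal. So this is a valid circuit in a quantum model too. It yields a distribution $P_{\mathcal T}$, with one outcome for each member of $\mathcal T$.

**Lemma 6.** *The distributions $P_{\mathcal T}$ are invariant under renaming, and satisfy the following.*

1. *If $\mathcal T'\subseteq\mathcal T$, then $P_{\mathcal T'}$ is the corresponding marginal of $P_{\mathcal T}$.*
2. *If $\mathcal T$ is partitioned into sets $\mathcal T_i$, no two of which share a token, then $P_{\mathcal T}$ is the product of the $P_{\mathcal T_i}$.*
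3. *If $\mathcal T$ is a scene of the pattern $\ell$, then $P_{\mathcal T}$ is the answer to the query $\ell$.*

*Proof.* The circuit does not depend on the names. A channel whose outputs are all discarded may be replaced by discarding its inputs, which gives (1). Removing all such boxes from the query leaves the copy of $g_v$ in run $j$ exactly when $[v]_j$ is selected by a path as in Lemma 5(1). By Lemma 5(2), distinct such boxes give distinct terms, which proves (3). In (2) the circuit is a disjoint union. ∎

## 3 Characterising classical abstraction

### 3.1 Crossing and domination

We begin with the condition on queries.

**Definition 7 (Crossing).** A pattern *crosses* if there are two outputs whose views $s,t$ under it are such that
$$\mathrm{Tok}(s)\cap\mathrm{Tok}(t),\qquad \mathrm{Tok}(s)\setminus\mathrm{Tok}(t),\qquad \mathrm{Tok}(t)\setminus\mathrm{Tok}(s)$$
are all non-empty.

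To express this in terms of $G$ alone we need three notions. Start at an output $B$, and move to the parent for as long as the current vertex has exactly one parent. The vertices visited form the *stem* $\mathrm{St}(B)$, and the one at which we stop is the *head* of $B$. The heads of outputs $A,B,C$ will always be denoted $a,b,c$. A head is an input or has at least two parents.

A vertex $w$ is a *guard* of $B$ if it has a parent in $\mathrm{St}(B)$, or if $\mathrm{Pa}(b)\subseteq\mathrm{Pa}(w)$. Intuitively, a guard has access to everything on which $B$ depends.

We will use the following immediate facts without comment.

- The set of ancestors of $B$ is the disjoint union of $U_b$ and $\mathrm{St}(B)$.
- Every path from an input to $B$ ends with $\mathrm{St}(B)$, so all vertices of the stem have the same inputs.
- Stems with different heads are disjoint.
- Every guard $w$ of $B$ satisfies $U_b\subseteq U_w$.

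**Definition 8 (Domination).** An output $A$ *dominates* an output $B$ if both of the following hold.

- **(D1)** For every ancestor $u$ of $A$ outside $U_b$, the set $\mathrm{In}(u)$ either contains $\mathrm{In}(B)$ or is disjoint from it.
- **(D2)** Every path from $\mathrm{In}(B)$ to $A$ contains a guard of $B$.

We can now state the main result.

**Theorem 9.** *For a circuit DAG $G$ the following are equivalent.*

1. *Every quantum model of $G$ has a classical interchange abstraction.*
2. *For every quantum model $\mathbb L$ of $G$ and every $\varepsilon>0$, some finite classical model $\mathbb H$ has $d(\mathbb L,\mathbb H)\le\varepsilon$.*
3. *For every quantum model $\mathbb L$ of $G$, some classical model $\mathbb H$ has $d(\mathbb L,\mathbb H)<(\sqrt2-1)/4$.*
4. *No pattern on $G$ crosses.*
5. *The outputs of $G$ can be ordered so that each dominates all earlier ones.*

*These conditions can be decided in time polynomial in $|V|$. If every input has exactly one child, the classical models may be taken to be causal models.*

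*Proof.* Each of (1) and (2) implies (3). Proposition 11 gives (3)⇒(4), Proposition 12 gives (4)⇒(5), and Proposition 15 shows that (5) implies (1) and (2).

By Proposition 12 it suffices to test (5) for one explicitly given order. Condition (D1) compares sets of inputs, and (D2) is a reachability test after deleting the guards. The last statement follows from Remark 2. ∎

**Examples 10.**

1. Every circuit DAG with a single output satisfies the conditions.
2. Consider the DAG with edges
$$I\to E,\qquad E\to M\to A,\qquad E\to A,\qquad E\to N\to B,\qquad E\to B.$$
Any input-output behaviour on it is classical, since $E$ can sample both outcomes. However, patching $M$ and $N$ from runs $1$ and $2$ gives the token sets $\{(I,0),(I,1)\}$ and $\{(I,0),(I,2)\}$, which cross. If we add the edge $N\to A$, then $A$ dominates $B$ and every quantum model has a classical abstraction.
3. Let inputs $I,J$ both be parents of outputs $A,B$, and add a path $I\to M\to A$. Then $A$ satisfies (D2) for $B$, but (D1) fails at $M$. Patching $M$ and $B$ from run $1$ gives $\{(I,0),(J,0),(I,1)\}$ and $\{(I,1),(J,1)\}$, which cross.

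### 3.2 From crossing to a Bell experiment

**Proposition 11.** *If some pattern crosses, then there is a quantum model $\mathbb L$ with $d(\mathbb L,\mathbb H)\ge(\sqrt2-1)/4$ for every classical model $\mathbb H$.*

*Proof.* We use the CHSH game [CHSH69]. Two players receive independent uniform bits $x,y$, and win if their output bits sum to $xy$ modulo $2$. With shared randomness they win with probability at most $3/4$. With a maximally entangled pair of qubits they can win with probability $(2+\sqrt2)/4$.

Let $\ell$ cross at outputs $A,B$. Choose a token $\iota$ in both views, a token $\iota_A$ in the view of $A$ only, and a token $\iota_B$ in that of $B$ only. Choose paths $\pi_A,\pi_A'$ ending at $A$ which lead to $\iota,\iota_A$, and paths $\pi_B,\pi_B'$ ending at $B$ which lead to $\iota,\iota_B$.

In $\mathbb L$ all inputs are bits. Each edge carries one qubit for each of the four paths using it, and internal vertices pass each qubit along its path. The common start of $\pi_A,\pi_B$ prepares their qubits in a maximally entangled state. The starts of $\pi_A'$ and $\pi_B'$ write their values into the respective qubits. The output $A$ reads its setting from $\pi_A'$ and makes the corresponding CHSH measurement on $\pi_A$, and similarly for $B$. Other outputs are constant.

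Make the query $\ell$ with value $x$ at $\iota_A$, value $y$ at $\iota_B$, and $0$ elsewhere. Then $\mathbb L$ plays the quantum strategy. In a classical model, write each box of the same query as a function of its inputs and an independent random variable. With these variables fixed, the outcome of $A$ does not depend on $y$, and that of $B$ does not depend on $x$. So the classical model wins with probability at most $3/4$. For some $x,y$, the two winning probabilities therefore differ by at least $(\sqrt2-1)/4$. ∎

### 3.3 From non-crossing to domination

Define the *rank* of an output $A$ to be the pair $(|U_a|,|\mathrm{Pa}(a)|)$, ordered lexicographically.

**Proposition 12.** *Suppose that no pattern crosses. If $A\ne B$ are outputs and the rank of $B$ is at most that of $A$, then $A$ dominates $B$.*

*Proof.* Appendix A.1. ∎

## 4 Constructing the classical model

Throughout this section, fix a quantum model $\mathbb L$ and an order on the outputs in which each dominates all earlier ones.

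### 4.1 Coherent sets of views

An output of a classical model can learn its own view, but not the pattern. It must therefore be correctly correlated with the other outputs under every pattern which produces that view.

For views $s$ at $B$ and $t$ at $A$, write $s\lhd t$ if $B$ is earlier than $A$, the two views lie in a common scene, and they share a token. Set
$$D(t):=\{s: s\lhd t\}.$$
Different members of $D(t)$ may come from different patterns. The next lemma shows that they nonetheless fit together.

**Lemma 13.**

1. *If $s\lhd t$, then $\mathrm{Tok}(s)\subseteq\mathrm{Tok}(t)$. In particular, $D(t)$ is finite.*
2. *If $r,s\in D(t)$ share a token, then $r=s$, $r\lhd s$ or $s\lhd r$.*

*Proof.* Appendix A.2. ∎

**Definition 14 (Coherence).** A finite set of views is *coherent* if any two distinct members which share a token are related by $\lhd$ in one direction.

Every scene is coherent, and by Lemma 13 so are $D(t)$ and $\{t\}\cup D(t)$. Every coherent set is separated, because two members sharing a token lie in a common scene. Hence $\mathbb L$ defines $P_{\mathcal T}$ for every coherent $\mathcal T$, even when no single query produces all of $\mathcal T$.

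### 4.2 The simulation

**Proposition 15.** *The model $\mathbb L$ has a classical interchange abstraction. For every $N$ it also has a finite classical model with error at most $|V|^3/N$.*

*Proof.* *The outcome of a view.* Suppose that each token is decorated with an input value and a vector $\omega=(\omega^A)_A$, which has one coordinate in $[0,1]$ for each output $A$. Fix a path $\pi_A$ from an input to each output $A$, and an order on each output set.

We define an outcome $o(t)$ for each decorated view $t$ at $A$, by recursion along the order of the outputs. Take the conditional distribution of the outcome of $t$ under $P_{\{t\}\cup D(t)}$, given that each $s\in D(t)$ has outcome $o(s)$. If this event has probability zero, take any fixed distribution. Let $o(t)$ be the quantile of this distribution at the coordinate $\omega^A$ of the token to which $\pi_A$ leads.

By induction and Lemma 13(1), $o(t)$ depends only on the decorations of tokens of $t$. Moreover, it uses only those coordinates $\omega^B$ with $B$ no later than $A$.

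*Claim. Fix the values, and let all coordinates of all the vectors $\omega$ be independent and uniform. Then $(o(t))_{t\in\mathcal T}$ has distribution $P_{\mathcal T}$ for every coherent set $\mathcal T$.*

We argue by induction on the latest output at which $\mathcal T$ has a member, the empty set being trivial. Let $t_1,\dots,t_k$ be the $\lhd$-maximal members of $\mathcal T$. By coherence, no two of them share a token. Any other member $r$ starts a $\lhd$-chain ending at some $t_i$. Then $r$ is at an earlier output than $t_i$, and $\mathrm{Tok}(r)\subseteq\mathrm{Tok}(t_i)$, so coherence gives $r\lhd t_i$. Thus $\mathcal T$ is partitioned into sets
$$\mathcal T_i\subseteq\{t_i\}\cup D(t_i),$$
no two of which share a token.

By induction, the outcomes on $D(t_i)$ have distribution $P_{D(t_i)}$. This is a marginal of $P_{\{t_i\}\cup D(t_i)}$ by Lemma 6(1). The coordinate used to sample $o(t_i)$ is independent of these outcomes, as it belongs to a later output. So the outcomes on $\{t_i\}\cup D(t_i)$ have distribution $P_{\{t_i\}\cup D(t_i)}$, and those on $\mathcal T_i$ have distribution $P_{\mathcal T_i}$. Outcomes for different $i$ are independent, since they use different tokens. Lemma 6(2) completes the proof of the claim.

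*The model.* On value $x$, an input $I$ draws a name $\lambda\in[0,1]$ and a vector $\omega$, uniformly and independently. It sends the token $(I,\lambda)$, decorated by $(x,\omega)$, to all its children. Each internal vertex assembles the terms it receives into a term, and sends this to all its children. Each output likewise assembles a term $t$. It returns $o(t)$ if $t$ is a consistently decorated view, and a fixed value otherwise. These maps are measurable, since names matter only through which of them coincide.

In any query, the copies of each input almost surely draw distinct names. The outputs then receive a scene of the pattern, with the given values and independent vectors $\omega$. By the claim and Lemma 6(3), the answer is that of $\mathbb L$.

*The finite model.* Up to renaming there are finitely many views with values, so the definition of $o$ uses finitely many distributions. Each $\omega^A$ therefore matters only through the interval containing it in some finite partition of $[0,1]$, and can be replaced by that interval. Now draw the names uniformly from a set of size $N$. Conditional on the copies of each input drawing distinct names, the answer is exact. A query uses at most $|V|$ runs, so this condition fails with probability at most $|V|^3/N$. ∎

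**Remark 16.** The proof uses quantum theory only through Lemma 6. It therefore applies to any theory whose circuits give distributions with those properties.

## 5 Finite abstractions

In a finite model, two runs may draw the same name. Sometimes no construction can compensate for this.

### 5.1 A circuit which needs a continuous variable

Consider the circuit DAG with inputs $I,J$, output $O$, and edges
$$I\to E,\qquad E\to X,\qquad J\to X,\qquad X\to M_k\to O\quad(k=1,2,3),\qquad E\to F\to O.$$
By Theorem 9, every quantum model of it has an interchange abstraction which is a causal model.

**Theorem 17.** *This DAG has a quantum model $\mathbb L$ such that, in every classical interchange abstraction, the joint distribution of the edges leaving $E$ has no atoms. If these edges jointly take at most $N$ values in a classical model $\mathbb H$, then $d(\mathbb L,\mathbb H)\ge 1/(3N^2)$.*

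*Proof.* Let $I$ have one value, and let $J$ and $O$ have values $1,2,3$, read modulo $3$. The vertex $E$ prepares $\Phi=(|00\rangle+|11\rangle)/\sqrt2$, and sends one qubit to $X$ and one to $F$. When $J=k$, the vertex $X$ sends its qubit to $M_k$, and sends $|0\rangle$ to its other children. The vertices $M_k$ and $F$ forward their qubits, which we call $e_k$ and $f$.

For $i=1,2,3$, let query $i$ patch each $M_k$ from run $k$ and $F$ from run $i$, with $J=k$ in run $k$. Then $O$ receives $\Phi$ on $fe_i$, with the other two qubits maximally mixed. This state is supported on the range of the isometry
$$T_i\colon\mathbb C^2\otimes\mathbb C^2\to(\mathbb C^2)^{\otimes4},\qquad T_i\psi=\Phi_{fe_i}\otimes\psi_{e_{i+1}e_{i+2}}.$$
Evaluating on product vectors gives $T_{i+1}^\dagger T_i=\Sigma/2$, where $\Sigma$ swaps two qubits. The isometries
$$T_i'\colon\mathbb C^2\otimes\mathbb C^2\to\mathbb C^3\otimes\mathbb C^2\otimes\mathbb C^2,\qquad T_i'\psi=\tfrac1{\sqrt2}\big(|i+1\rangle\otimes\psi+|i+2\rangle\otimes\Sigma\psi\big)$$
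also satisfy $T_{i+1}'^\dagger T_i'=\Sigma/2$. The two families thus have the same inner products. So there is a partial isometry $R$, whose initial space is the span of the ranges of the $T_i$, with $RT_i=T_i'$ for all $i$. Let $O$ measure the effects
$$\Pi_k=R^\dagger\big(|k\rangle\langle k|\otimes 1\big)R+\tfrac13\big(1-R^\dagger R\big).$$
Since $T_i'$ has no component along $|i\rangle$, we have $\Pi_iT_i=0$. Hence query $i$ never returns outcome $i$.

Now take a classical model, and let $p_i$ be its answer to query $i$. Suppose the edges leaving $E$ have an atom of mass $m$. With probability $m^3$, the copies of $E$ in runs $1,2,3$ all produce this atom. Conditional on that event, it does not matter which run supplies $F$. The outcome then has a distribution $q$ independent of $i$, so the event contributes $m^3\sum_i q(i)=m^3$ to $\sum_i p_i(i)$. Distinct atoms give disjoint events, so
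$$\sum_{i=1}^3 p_i(i)\ \ge\ \sum_{\text{atoms}} m^3.$$
For an abstraction the left-hand side is zero, so there are no atoms. With at most $N$ values, the right-hand side is at least $N^{-2}$ by convexity. ∎

### 5.2 When finite variables suffice

The vertex $X$ above merges two paths and then forks. For a single output, this feature is necessary for the phenomenon.

**Proposition 18.** *Let $G$ have a single output $O$. Suppose that every vertex reached by more than one path from the inputs has only one path to $O$. Then every quantum model of $G$ has a finite classical interchange abstraction. If each input, on each of its values, prepares a product state across its outgoing edges, the abstraction can be taken to be a finite causal model.*

*Proof.* Let $V_1$ be the set of vertices other than $O$ which are reached by exactly one path from the inputs. Call the edges from $V_1$ to its complement *cut edges*. By hypothesis, they correspond bijectively to the paths from inputs to $O$.

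Up to renaming, a term at $O$ with values is therefore a pair $(x,\sigma)$. Here $x$ assigns an input value to each cut edge, and $\sigma$ is the partition of the cut edges according to their tokens. Fix $x$, and consider all partitions in which edges of the same block have the same input and the same value.

Each such partition $\sigma$ defines a separated term, since a subterm at a vertex of $V_1$ is determined by its one token, and every other vertex has only one subterm. Its distribution $P_\sigma$ is obtained by applying a fixed measurement to $\bigotimes_{\beta\in\sigma}\rho_\beta$, where $\rho_\beta$ is the state which one run prepares on the edges in $\beta$. The support of a state lies in the support of the product of its marginals. Hence
$$\operatorname{supp}P_{\sigma'}\subseteq\operatorname{supp}P_\sigma\quad\text{whenever $\sigma'$ is coarser than $\sigma$.}\tag{1}$$

Let each input draw one of $N$ names uniformly, and forward its name and value to $O$. The output sees $x$, and the partition $\sigma'$ given by equality of input, value and name. If the true partition is $\sigma$, then $\sigma'$ is a random coarsening of it, with distribution $\Lambda_N(\sigma,\cdot)$.

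The stochastic matrix $\Lambda_N$ tends to the identity. For large $N$ its inverse is therefore $\sum_{k\ge0}(1-\Lambda_N)^k$. This has row sums $1$, and its $(\sigma,\sigma')$ entry vanishes unless $\sigma'$ equals or coarsens $\sigma$. Set
$$\widetilde P_\sigma:=\sum_{\sigma'}\Lambda_N^{-1}(\sigma,\sigma')\,P_{\sigma'}.$$
This vector has total mass $1$, vanishes outside $\operatorname{supp}P_\sigma$ by (1), and tends to $P_\sigma$. For large $N$ it is thus a probability distribution, for each of the finitely many $x$ and $\sigma$. Let $O$ sample from $\widetilde P_{\sigma'}$ on seeing $\sigma'$. Its answer is $\sum_{\sigma'}\Lambda_N(\sigma,\sigma')\widetilde P_{\sigma'}=P_\sigma$, as required.

For the last statement, split each input into one input per outgoing edge. The new DAG still satisfies the hypothesis. The product assumption gives a quantum model of it, whose queries include the original ones on repeating the input values. Apply the first part and Remark 2, and then identify the split inputs again by copying. ∎

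## 6 Discussion

**What the test constrains.** Both worked examples of interchange abstraction in [LT26], the single intermediate variable and the 'geoguesser', satisfy the graphical hypothesis of Proposition 18. With a product encoder, every choice of gates and measurement there has a finite causal interchange abstraction. The existence of an abstraction thus costs no coherence in these cases. The content of the test lies in the particular high-level model, for instance in the sizes and meanings of its variables. The models constructed here are in general large and inefficient.

**Finite variables.** Theorem 9 determines when finite classical models approximate every quantum model, but not when they do so exactly. Theorem 17 shows that the second class of DAGs is strictly smaller, and Proposition 18 gives a sufficient condition for belonging to it. We do not have a characterisation of this class.

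**Other graphs and queries.** We assumed that every root is an input and that the outputs are the sinks, as for the circuit models of [LT26]. Roots without inputs cannot supply the settings used in Proposition 11, so they need a different argument. The opening queries of [LT26], which also require an abstraction map on each internal system, are not treated here.

## A Proofs

### A.1 Non-crossing implies domination

*Proof of Proposition 12.* If $A$ and $B$ have no common input, both conditions hold trivially. If $b$ is an input, then $\mathrm{In}(B)$ is a singleton and every vertex is a guard of $B$, so both hold again. Assume that neither is the case. Since $|U_a|\ge|U_b|$, both heads have at least two parents.

We will twice use a pattern in which all patched vertices have distinct labels. In such a pattern, the sets
$$\mathrm{Tok}\big([u]_{\ell(u)}\big)=\mathrm{In}(u)\times\{\ell(u)\},\qquad u\text{ patched or an input},\tag{2}$$
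are non-empty and pairwise disjoint.

**Case 1: every parent of $a$ lies in $U_b$.** Then $U_a\subseteq U_b$, so by rank $U_a=U_b=:U$. Give distinct positive labels to the non-input vertices of $U$, and label all other vertices $0$. The token sets of $A$ and $B$ are the unions of the sets (2) over $\mathrm{Pa}(a)$ and $\mathrm{Pa}(b)$ respectively.

A maximal element of $U$ is a parent of both heads. Since the pattern does not cross, one parent set contains the other, and by rank $\mathrm{Pa}(b)\subseteq\mathrm{Pa}(a)$. So $a$ is a guard of $B$, which gives (D2). The ancestors of $A$ outside $U$ lie in $\mathrm{St}(A)$ and have the same inputs as $B$, which gives (D1).

**Case 2: some parent $p$ of $a$ lies outside $U_b$.**

*Proof of (D1).* Suppose that $u\le A$ lies outside $U_b$, and that $\mathrm{In}(u)$ meets but does not contain $\mathrm{In}(B)$.

We may assume $u<a$. Indeed, otherwise $\mathrm{In}(u)=\mathrm{In}(A)$. Since the trivial pattern does not cross, we then have $\mathrm{In}(A)\subsetneq\mathrm{In}(B)$, and can replace $u$ by $p$.

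As $\mathrm{In}(u)\ne\mathrm{In}(B)$, the vertex $u$ is not in $\mathrm{St}(B)$. Hence it is not an ancestor of $B$. It is therefore not an input either, since $\mathrm{In}(u)$ meets $\mathrm{In}(B)$.

A shortest path from $u$ to $a$ contains exactly one parent of $a$. Let $p'$ be another parent. Give $u$ and $B$ the label $1$, give $p'$ the label $2$ unless it is an input, and label all other vertices $0$. This is a pattern. The tokens of $B$ are $\mathrm{In}(B)\times\{1\}$. The tokens of $A$ with name $1$ are $\mathrm{In}(u)\times\{1\}$, and through $p'$ it also has a token with a different name. So the pattern crosses, a contradiction.

*Proof of (D2).* Suppose some path from $\mathrm{In}(B)$ to $A$ contains no guard of $B$. Deleting its first vertex leaves a guard-free path to $A$ whose first vertex has a parent in $U_b$. Let $K$ be a shortest path with this property, let $w$ be its first vertex, and put $Z:=\mathrm{Pa}(w)\cap U_b$.

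No vertex of $K$ has a parent in $\mathrm{St}(B)$, and by minimality only $w$ has a parent in $U_b$. Thus:
$$\text{the only edges from ancestors of $B$ to vertices of $K$ go from $Z$ to $w$.}\tag{3}$$
Every vertex of $K$ other than $A$ is a parent of a vertex of $K\setminus\{w\}$, so $K$ contains no ancestor of $B$. Also $K$ contains $a$. Otherwise the only parent of $w$ would lie in $\mathrm{St}(A)$, which is disjoint from $U_b$ because $p\notin U_b$.

Next we find a parent $p'$ of $a$ which is neither in $K$ nor an ancestor of $B$. If $w=a$, then $p'=p$ works by (3). If $w\ne a$, then by minimality $K$ contains exactly one parent of $a$, and by (3) any other parent works.

Now let $Q$ be a shortest path from $Z$ to $b$, starting at $z$. It meets $Z$ only in $z$, and contains exactly one parent of $b$. There is a parent $q$ of $b$ outside $Q\cup Z$. Indeed, if $Q$ is a single edge, this holds because $w$ is not a guard. If $Q$ is longer, then no parent of $b$ is in $Z$, and any parent not on $Q$ works.

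Let $L$ be the path $(Q\setminus\{z\})\cup\mathrm{St}(B)$. It consists of ancestors of $B$ and avoids $Z$. By (3), and since $K$ contains no ancestor of $B$, the paths $K$ and $L$ are disjoint and have no edges between them.

Give the label $0$ to $K$, $L$ and the inputs, and distinct positive labels to all other vertices. Let $\partial K$ be the set of vertices outside $K$ with a child in $K$, and define $\partial L$ likewise. Every vertex of $\partial K\cup\partial L$ is patched or an input. The token sets of $A$ and $B$ are therefore the unions of the sets (2) over $\partial K$ and $\partial L$ respectively. But
$$z\in\partial K\cap\partial L,\qquad p'\in\partial K\setminus\partial L,\qquad q\in\partial L\setminus\partial K.$$
So the pattern crosses, a contradiction. ∎

### A.2 Views below a common view

*Proof of Lemma 13.* Fix a view $t$ at $A$, a token $\iota$ of $t$, and a path $\pi$ from an input $I$ to $A$ which leads to $\iota$. Write $t_w$ for the subterm selected at a vertex $w$ of $\pi$.

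A *realisation* of some views is a pattern, together with a renaming, whose scene contains them. When working in a realisation we suppress the renaming. For a term $s$ at an output $B$, write $\hat s$ for its subterm at the head $b$. This determines $s$, and has the same tokens.

For each output $B$ earlier than $A$ with $I\in\mathrm{In}(B)$, let $u_B$ be the first vertex of $\pi$ outside $U_b$. We also define a term $h_B$ at $b$. If $b$ is an input, let $h_B=\iota$. Otherwise, use (D2) to fix a guard $w$ of $B$ on $\pi$.

- If $w$ has a parent in $\mathrm{St}(B)$, fix one. Let $h_B$ be the subterm at $b$ of the corresponding component of $t_w$.
- If not, then $\mathrm{Pa}(b)\subseteq\mathrm{Pa}(w)$. Let $h_B$ be the term at $b$ whose components are those of $t_w$ indexed by $\mathrm{Pa}(b)$.

These choices do not refer to any realisation, and $\mathrm{Tok}(h_B)\subseteq\mathrm{Tok}(t)$.

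**Claim 1.** *In every realisation of $t$, the term $h_B$ is an admissible $[b]_j$.*

If $h_B$ was defined as a subterm of $t$, this is Lemma 5(1). In the remaining case $t_w$ is an admissible $[w]_j$. Then $h_B=[b]_j$, which is admissible because $U_b\subseteq U_w$.

**Claim 2.** *Let $s\lhd t$ be a view at $B$ containing $\iota$, with $\hat s\ne h_B$. In any realisation of $s$ and $t$, we have $\hat s=[b]_j$ admissible and $t_{u_B}=[u_B]_j$, for some $j\ge1$. Moreover $\mathrm{Tok}(s)\subseteq\mathrm{Tok}(t_{u_B})$.*

The head $b$ is not an input, since otherwise $\hat s=\iota=h_B$. Let $\hat s=[b]_j$, with $j$ given by Lemma 5(1).

Suppose $j=0$, so that $\mathrm{St}(B)$ is unpatched. We show that the chosen guard $w$ has $t_w=[w]_0$. This is clear if $\pi$ has no patched vertex. Otherwise let $z$ be its last patched vertex, with label $k$. Then $\iota$ has name $k$ and lies in $[b]_0$, so $S_k$ contains some $y\in U_b\subseteq U_w$. If $w\le z$, then $y<z$ within $S_k$, which is impossible. So $w$ comes after $z$, and again $t_w=[w]_0$. Since $\mathrm{St}(B)$ is unpatched, either definition of $h_B$ now gives $h_B=[b]_0=\hat s$, a contradiction.

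Hence $j\ge1$, and $\iota$ has name $j$. The last patched vertex of $\pi$ is then in $S_j$, and so lies outside $U_b$ by admissibility. Thus it comes no earlier than $u_B$, and $t_{u_B}=[u_B]_j$. Since $I\in\mathrm{In}(u_B)$, condition (D1) gives $\mathrm{In}(B)\subseteq\mathrm{In}(u_B)$. This proves Claim 2.

Part (1) of the lemma follows on choosing $\iota$ to be a token shared by $s$ and $t$. Either $\hat s=h_B$, or Claim 2 applies.

For part (2), let $r$ be at $C$ and $s$ at $B$, with $C$ no later than $B$. Choose $\iota$ to be a common token, which lies in $t$ by part (1). It suffices to show that $r$ and $s$ lie in a common scene. This gives $r=s$ if $C=B$, and $r\lhd s$ otherwise.

**Claim 3.** $U_c\subseteq U_b$.

This is trivial if $C=B$ or $c$ is an input. Otherwise $B$ dominates $C$, so a path from $I$ to $B$ contains a guard $v$ of $C$. Hence $U_c\subseteq U_v\subseteq U_b\cup\mathrm{St}(B)$.

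Suppose that $U_c$ meets $\mathrm{St}(B)$. Then $b<c$, and the two stems are disjoint. We cannot have $v\le b$, as this would give $v\in U_c\subseteq U_v$. So $v$ has exactly one parent, which lies in $\mathrm{St}(B)$. Since $c$ has at least two parents, $v$ is not a guard of $C$. This contradiction proves Claim 3.

Call a set of tokens *pure* if it has at most one token for each input. If $\mathrm{Tok}(r)\cup\mathrm{Tok}(s)$ is pure, then $r$ and $s$ lie in a scene of the trivial pattern, and we are done. This happens in the following situation:
$$\text{in some realisation of $t$, the terms $\hat r=[c]_i$ and $\hat s=[b]_j$ are admissible and $j\ge1$.}\tag{4}$$
Indeed, $[c]_j$ is then admissible by Claim 3, and it contains $\iota=(I,j)$. Lemma 5(2) gives $i=j$, so all tokens of $r$ and $s$ have name $j$.

There are now three cases.

*Case $\hat s=h_B$.* Take a realisation $\ell$ of $r$ and $t$. By Lemma 5(1) and Claim 1, $\hat r=[c]_i$ and $\hat s=[b]_j$ are admissible. If $j\ge1$, then (4) holds.

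If $j=0$, reset the labels on $\mathrm{St}(B)$ to $0$. The term $[b]_0$ is unchanged, so the view of $B$ becomes $s$. We check that no ancestor of $C$ has changed its label. By Claim 3, $\mathrm{St}(B)$ is disjoint from $U_c$. If $c\ne b$, it is also disjoint from $\mathrm{St}(C)$. If $c=b$, then $i=0$ by Lemma 5(2), so $\mathrm{St}(C)$ was already unpatched. Hence the view of $C$ is still $r$, and $r,s$ lie in a common scene.

*Case $\hat s\ne h_B$ and $\hat r=h_C$.* Take a realisation of $s$ and $t$. Claims 1 and 2 give (4).

*Case $\hat s\ne h_B$ and $\hat r\ne h_C$.* By Claim 3, $u_C$ comes no later than $u_B$ on $\pi$, so $t_{u_C}$ is a subterm of $t_{u_B}$. Applying Claim 2 to each of $r$ and $s$ shows that all their tokens lie in $\mathrm{Tok}(t_{u_B})$, and that this set is pure. ∎
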